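# Sparse gradient learning on manifolds: higher order accuracy at the price of irrelevant variables

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sparse gradient learning (SGL) fits a first order Taylor expansion to pairs of samples and selects the variables with non-zero coefficient functions. For data on a $d$-dimensional manifold in $\mathbb R^p$, existing error bounds concern only the tangential part of the fit, although the selection depends on all of it. We ask what the normal part learns, and show that it learns the higher derivatives of the regression function. As the regularization decreases, SGL passes through a sequence of steps. On the $k$-th step it converges to the fields of least norm that reproduce the Taylor polynomial of degree $k$ along the manifold. For generic embeddings of high codimension this has two consequences. First, SGL attains the minimax rate for arbitrarily smooth functions. Second, it selects at least $\binom{d+k}{k}-1$ variables, even when the response depends on one. We prove that the two effects cannot be separated over a wide range of tunings. A nearly parametric rate forces the selection of a number of variables exponential in $d$.

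**Keywords:** gradient learning, variable selection, effective dimension reduction, free embeddings, minimax rates.

## 1. Introduction

The variables recorded in a high-dimensional experiment are seldom free to vary independently. A common model places the samples on a manifold whose dimension $d$ is much smaller than the number $p$ of variables. One would like to use this structure to estimate accurately, and also to report the few variables that drive the response.

Gradient learning addresses both aims. Mukherjee and Zhou [11] estimated the gradient by fitting first order differences in a reproducing kernel Hilbert space. Ye and Xie [18] added a group lasso penalty, obtaining SGL, whose output provides a set of variables and a set of dimension reduction directions. Selection consistency for a related method in the Euclidean setting is proved in [16]. On manifolds, [10] and [18] give rates for the tangential projection of the estimate. Their exponents are below $1/(4d)$ and do not involve $p$. It is noted in [10] that the unprojected estimate need not converge to the gradient, and minimax optimality is left open.

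Normal directions have received some attention in local linear regression. They can be ignored for prediction [2], penalized [1], or removed by estimating the tangent space [4]. Liu, He and Tsai [9] computed the normal coefficients for curves and hypersurfaces and found that they involve curvature and derivatives of the response. Wu and Wu [15] showed that the size of a ridge parameter decides whether curvature enters the limit of locally linear embedding. These two observations are the closest precursors of the mechanism studied here. Koelle et al. [8] select variables on a manifold by a group lasso on the chain rule, which corresponds to our first step.

In this article we determine the limit of the whole SGL estimate, including its normal part. On a curved manifold an ambient linear function is a nonlinear function of the intrinsic coordinates. With enough variables, the first order loss of SGL is therefore a local polynomial loss of high order. This makes the rate depend on the embedding, and it gives irrelevant variables a use. We quantify the gain and prove that the irrelevant variables are necessary for it. A conflict between selection and estimation is known for model selection criteria [17]. The one found here is geometric and changes the exponent of the rate.

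Section 2 gives the definitions and results. Section 3 contains the convergence analysis, and Section 4 analyzes the selected variables. Examples are given in Section 5.

## 2. Sparse gradient learning on a manifold

### 2.1 Basic definitions

Let $X\subset\mathbb R^p$ be a fixed compact connected $C^\infty$ submanifold of dimension $d$, without boundary. The inputs $x_1,\dots,x_n$ are i.i.d. from a distribution $\rho_X$ with a positive $C^\infty$ density $\nu$ on $X$. The outputs are $y_i=f_\rho(x_i)+\epsilon_i$, with independent $N(0,\sigma^2)$ noise and $\sigma>0$. The coordinates are $x^1,\dots,x^p$, and $\|\cdot\|_2$ is the norm of $L^2_{\rho_X}$.

We assume that the kernel space $\mathbb H_K$ is the Sobolev space $H^m(X)$, with an equivalent norm, for an integer $m>d/2+1$. Restricted Matérn kernels have this property [5]. For $\vec f\in\mathbb H_K^p$ put
$$\Omega(\vec f)=\sum_j\|f^j\|_K,\qquad \|\vec f\|_K^2=\sum_j\|f^j\|_K^2 .$$
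With $\omega(x,u)=e^{-|u-x|^2/2s^2}$, the SGL estimate is any measurable choice of
$$\vec f_{\mathcal Z}\in\arg\min_{\vec f\in\mathbb H_K^p}\ \frac1{n^2}\sum_{i,j}\omega(x_i,x_j)\big(y_i-y_j+\vec f(x_i)\cdot(x_j-x_i)\big)^2+\lambda\,\Omega(\vec f).\tag{1}$$
The selected variables are the indices of its non-zero components. The dimension reduction directions are the leading eigenvectors of $\Xi(\vec f_{\mathcal Z})$, where $\Xi(\vec f)=[\langle f^i,f^j\rangle_K]_{i,j}$. The natural scale of the penalty is
$$\mu=\frac{n}{n-1}\,\frac{\lambda}{s^{d+2}}.$$

### 2.2 Lifts of the regression function

Let $D^lg(x)$ be the homogeneous term of degree $l$ in the Taylor expansion of $g\circ\exp_x$. It is a polynomial on $T_xX$. For a field $\vec f$ define
$$J_l\vec f(x)=\sum_{j=1}^p f^j(x)\,D^lx^j(x).$$
We identify $D^1g$ with the intrinsic gradient $\nabla g$, so $J_1\vec f$ is the tangential part of $\vec f$. Write $D_{\le k}=(D^1,\dots,D^k)$ and $J_{\le k}=(J_1,\dots,J_k)$. At each point, $J_{\le k}$ is a linear map from $\mathbb R^p$ to a space of dimension
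$$N_k=\binom{d+k}{k}-1 .$$

**Definition 1.** A field $\vec F\in\mathbb H_K^p$ is a *$k$-lift* of $g$ if $J_{\le k}\vec F=D_{\le k}g$. The manifold $X$ is *$k$-free* if $J_{\le k}$ is onto at every point.

For $g\in C^{k+1}$, a $k$-lift satisfies
$$g(u)-g(x)-\vec F(x)\cdot(u-x)=O(|u-x|^{k+1}).$$
Freeness goes back to Nash [12]; see also [6]. Every $X$ is $1$-free. On a $k$-free manifold the pseudoinverse $J_{\le k}^+$ is smooth, and $\Lambda_kg=J^+_{\le k}D_{\le k}g$ is a $k$-lift with
$$\Omega(\Lambda_kg)\le C\|g\|_{C^{m+k}}.\tag{2}$$

### 2.3 Error analysis

Let $\mathcal M_k$ be the set of $k$-lifts of $f_\rho$ that minimize $\Omega$. It is non-empty whenever a $k$-lift exists. We write $a\ll b$ for $a/b\to0$.

**Theorem 1.** *Suppose $f_\rho\in C^{k+1}(X)$ has a $k$-lift. Let $s\to0$ and*
$$s^{2k}\ll\mu\ll s^{2k-2},\qquad n\mu^{1+\frac{d+2}{2m}}\to\infty,\qquad n^2s^{d+2}\mu^{1+\frac d{2m}}\to\infty .$$
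*Then the $\|\cdot\|_K$-distance from $\vec f_{\mathcal Z}$ to $\mathcal M_k$ tends to $0$ in probability, and*
$$\|J_l\vec f_{\mathcal Z}-D^lf_\rho\|_2=O_P(\sqrt\mu\,s^{1-l}),\qquad l=1,\dots,k .$$

We call the range $s^{2k}\ll\mu\ll s^{2k-2}$ the *$k$-th step*. The tunings in [10, 18] have $\mu\ge s^2$, so they never reach the second step.

**Theorem 2.** *Let $X$ be $k$-free, let $\beta>\max\{1,d/2\}$ be an integer, and let $m\ge\beta(d+4)/2$. Put*
$$\gamma=\min\Big\{\frac{\beta-1}{2\beta+d},\ \frac{2}{2+\frac d{\beta-1}+\frac{d+2}k}\Big\}.$$
*For each $\eta>0$ there are tunings $s_n,\lambda_n$ and a constant $C$ such that, for all large $n$ and all $\|f_\rho\|_{C^\beta}\le1$, with confidence $1-\eta$,*
$$\|J_1\vec f_{\mathcal Z}-\nabla f_\rho\|_2\le Cn^{-\gamma}.$$

If $2k\ge d+2$, the first term is always the smaller one, and it is Stone's minimax exponent [14]. One such embedding thus makes a first order method optimal for all these values of $\beta$. In general, as $\beta\to\infty$ the exponent tends to
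$$\gamma_k=\min\Big\{\frac12,\ \frac{2k}{2k+d+2}\Big\}.$$

### 2.4 Variable selection and effective dimension reduction

We now let the response depend on $x^1$ alone. Ideally SGL would return one variable and one direction.

**Theorem 3.** *Let $k\ge2$ and $p\ge N_k+d$. Let $f_\rho=\varphi(x^1)$, where $\varphi\in C^\infty(\mathbb R)$ is affine on no interval. For an open dense set of $C^\infty$ embeddings of the manifold in $\mathbb R^p$, the image $X$ is $k$-free and the following holds for some $c>0$. If $\|J_{\le k}\vec f-D_{\le k}f_\rho\|_2\le c$, then $\Xi(\vec f)$ has at least $N_k$ eigenvalues larger than $c$. In particular, $\vec f$ has at least $N_k$ non-zero components.*

On the $k$-th step, SGL therefore reports at least $N_k$ variables and $N_k$ directions, with probability tending to one. Our last theorem shows that a different tuning cannot keep the accuracy and avoid this.

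**Definition 2.** A deterministic tuning $(s_n,\lambda_n)$ is *$\kappa$-admissible* if $n^{-2/(d+2)}\le s_n\le n^{-a}$ for some $a>0$, and $\lambda_n\ge n^{-\kappa m}$. It *attains the exponent $\gamma$* if, for some $\beta$,
$$\sup\ \mathrm{Prob}\{\|J_1\vec f_{\mathcal Z}-\nabla f_\rho\|_2>n^{-\gamma}\}\to0,$$
where the supremum is over $f_\rho=\varphi(x^1)$ with $\|\varphi\|_{C^\beta(\mathbb R)}\le1$.

**Theorem 4.** *Let $k$ be even with $2\le k<(d+2)/2$, and let $\gamma>\gamma_k$. There is $\kappa>0$, depending only on $d,k,\gamma$, with the following property. Suppose that $X$ is $(k-1)$-free, $x^1$ is not constant on $X$, $m\ge1/\kappa$, and a $\kappa$-admissible tuning attains the exponent $\gamma$. Then:*

*(a) $J_{\le k}$ is injective at no point of $X$.*

*(b) If $X$ is $(k+1)$-free, this tuning gives $\|J_{\le k+1}\vec f_{\mathcal Z}-D_{\le k+1}f_\rho\|_2\to0$ in probability for every $f_\rho\in C^\infty(X)$. In the setting of Theorem 3 with $k+1$ in place of $k$, it selects at least $N_{k+1}$ variables with probability tending to one.*

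**Remark 1.** For generic embeddings, $N_k+d$ variables suffice to approach the exponent $\gamma_k$, while exceeding it requires selecting $N_{k+1}$. Take the largest $k$ allowed in Theorem 4. Then $k+1\ge d/2$, so an exponent close to $1/2$ requires at least $\binom{d+\lceil d/2\rceil}{d}-1$ selected variables. This exceeds $2.5^d$ for large $d$.

## 3. Convergence analysis

Write $[\vec g](x,u)=\vec g(x)\cdot(u-x)$ and $\delta g(x,u)=g(u)-g(x)$. For a vector $y\in\mathbb R^n$, $\delta y$ takes the value $y_j-y_i$ at $(x_i,x_j)$. Define
$$P_nF=\frac1{n(n-1)s^{d+2}}\sum_{i\ne j}\omega(x_i,x_j)F(x_i,x_j),\qquad PF=\mathbb E\,P_nF .$$
Then (1) amounts to minimizing $P_n(\delta y-[\vec f])^2+\mu\Omega(\vec f)$.

Put $Q_n(\vec g)=P_n[\vec g]^2$ and $Q(\vec g)=P[\vec g]^2$. For an auxiliary scale $0<h\le1$, define the Hilbert norm
$$\|\vec g\|_h^2=Q(\vec g)+h^{2m}\|\vec g\|_K^2 .$$
Comparing empirical and expected forms in such a norm is a familiar device [3]. Throughout, $s$ is small and $s^{L-1}\le h^m$ for a fixed integer $L$, which we may enlarge. Constants may depend on $L$, but not on $n$, $s$ or $h$.

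### 3.1 Comparative analysis

Geodesic and Euclidean distances on $X$ are comparable. Hence $\int\omega^a|u-x|^b\,d\rho_X(u)\le Cs^{d+b}$ for $a>0$ and $b\ge0$. Pairs farther apart than half the injectivity radius have weight at most $e^{-c/s^2}$, and we absorb them in the remainders below.

For the other pairs write $u=\exp_x(v)$ and $v=st$. Since $|u-x|^2=|v|^2+O(|v|^4)$,
$$\omega\,d\rho_X(u)=s^d\big(\nu(x)e^{-|t|^2/2}+O(se^{-c|t|^2})\big)\,dt.\tag{3}$$
Taylor's formula for the coordinate functions gives
$$[\vec g](x,u)=\sum_{l\le L}J_l\vec g(x)(v)+O(|\vec g(x)|\,|v|^{L+1}).\tag{4}$$

**Lemma 1.** *For all $\vec g\in\mathbb H_K^p$ and $x,u\in X$:*

*(i) $\|\vec g\|_h^2\asymp\sum_{l\le L}s^{2l-2}\|J_l\vec g\|_2^2+h^{2m}\|\vec g\|_K^2$.*

*(ii) $\omega^{1/8}\,|[\vec g](x,u)|\le Cs\,h^{-d/2}\|\vec g\|_h$.*

*(iii) $\big|\int\omega\,\big([\vec g](x,u)-[\vec g](u,x)\big)\,d\rho_X(u)\big|\le Cs^{d+2}h^{-d/2-1}\|\vec g\|_h$.*

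*Proof.* Insert (4) in $Q$. The remainder contributes $O(s^{2L}\|\vec g\|_2^2)$, which is at most $Ch^{2m}\|\vec g\|_K^2$. The upper bound in (i) follows from the moment bound. For the lower bound, restrict to $|t|\le1$, where the density in (3) is bounded below, and use the equivalence of norms on polynomials of degree at most $L$.

For $m>d/2+1$, the Gagliardo–Nirenberg inequality on $X$ gives
$$\|F\|_\infty+h\|\nabla F\|_\infty\le Ch^{-d/2}\big(\|F\|_2+h^m\|F\|_{H^m}\big).$$
Since $J_l$ is multiplication by a smooth matrix, $\|J_l\vec g\|_{H^m}\le C\|\vec g\|_K$. By (i),
$$s^{l-1}\big(\|J_l\vec g\|_\infty+h\|\nabla J_l\vec g\|_\infty\big)\le Ch^{-d/2}\|\vec g\|_h,\qquad s^{L-1}\|\vec g\|_\infty\le C\|\vec g\|_h.\tag{5}$$
Together with (4), this proves (ii).

For (iii), the vector $\exp_u^{-1}x$ is the parallel transport of $-v$. Hence
$$J_l\vec g(u)(\exp_u^{-1}x)=(-1)^lJ_l\vec g(x)(v)+O(\|\nabla J_l\vec g\|_\infty|v|^{l+1}).$$
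The terms of even degree cancel in $[\vec g](x,u)-[\vec g](u,x)$. By (3) and symmetry, a term of odd degree $l$ integrates to $O(s^{d+l+1}\|J_l\vec g\|_\infty)$. The integral in (iii) is therefore at most
$$Cs^{d+2}\Big(\sum_{l\le L}s^{l-1}\|J_l\vec g\|_{C^1}+s^{L-1}\|\vec g\|_\infty\Big),$$
and (5) completes the proof. ∎

### 3.2 Sample error estimation

Let $F$ be a function of $r$ sample points with values in a Hilbert space. Hoeffding's decomposition [7] gives
$$\mathbb E\Big\|\sum_{\text{distinct }i_1,\dots,i_r}F(x_{i_1},\dots,x_{i_r})\Big\|^2\le C_r\sum_{I\subset\{1,\dots,r\}}n^{2r-|I|}\,\mathbb E\|\mathbb E(F\mid x_I)\|^2.\tag{6}$$
For the centered sum, the term $I=\emptyset$ is omitted. Define
$$W=\sup_{\|\vec g\|_h\le1}|P_n(\delta\epsilon\,[\vec g])|,\qquad V^2=\frac1{nh^{d+2}}+\frac1{n^2s^{d+2}h^d},\qquad \zeta^2=\frac1{h^{2d}}\Big(\frac1n+\frac1{n^2s^d}\Big).$$
Note that $\zeta\le h^{-d/2}V$.

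**Lemma 2.** *We have $\mathbb EW^2\le C\sigma^2V^2$ and $\sup_{\|\vec g\|_h\le1}|Q_n(\vec g)-Q(\vec g)|=O_P(\zeta)$. If $r$ is a fixed function with $|r(x,u)|\le C|u-x|^j$, then*
$$\sup_{\|\vec g\|_h\le1}|(P_n-P)(r[\vec g])|=O_P(s^{j-1}\zeta).$$

*Proof.* Let $e(x,u)$ represent the functional $\vec g\mapsto[\vec g](x,u)$ in the norm $\|\cdot\|_h$. By Lemma 1(ii), the kernel $s^{-d-2}\omega\,e\otimes e$ has Hilbert–Schmidt norm at most $Ch^{-d}s^{-d}\omega^{3/4}$. Its conditional means given one point are $O(h^{-d})$, and its second moment is $O(h^{-2d}s^{-d})$. Now (6) bounds $Q_n-Q$. The same argument applied to $s^{-d-2}\omega re$ gives the last claim.

Put $H(x,u)=\omega\,(e(u,x)-e(x,u))$. For any $z\in\mathbb R^n$,
$$P_n(\delta z\,e)=\frac1{n(n-1)s^{d+2}}\sum_{i\ne j}z_iH(x_i,x_j).\tag{7}$$
By Lemma 1,
$$\|H(x,u)\|_h\le Csh^{-d/2}\omega^{7/8},\qquad\Big\|\int H(x,u)\,d\rho_X(u)\Big\|_h\le Cs^{d+2}h^{-d/2-1}.\tag{8}$$
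Taking $z=\epsilon$ and using independence, we obtain
$$\mathbb EW^2\le\frac{C\sigma^2}{n^3s^{2d+4}}\big(ns^{d+2}h^{-d}+n^2s^{2d+4}h^{-d-2}\big)=C\sigma^2V^2.\qquad∎$$

### 3.3 Error decomposition

**Proposition 1.** *Let $\zeta\to0$. For a deterministic field $\vec F$, put $r=\delta f_\rho-[\vec F]$ and $\vec w=\vec f_{\mathcal Z}-\vec F$. With probability tending to one,*
$$\|\vec g\|_h^2\le2Q_n(\vec g)+2h^{2m}\|\vec g\|_K^2\quad\text{for all }\vec g,\tag{9}$$
$$\tfrac12Q_n(\vec w)+\mu\Omega(\vec f_{\mathcal Z})\le\mu\Omega(\vec F)+4P_nr^2+8W^2+3Wh^m\|\vec w\|_K.\tag{10}$$

*Proof.* Inequality (9) holds once $|Q_n-Q|\le\frac12\|\cdot\|_h^2$, which Lemma 2 provides. Comparing the objective at $\vec f_{\mathcal Z}$ and at $\vec F$ gives
$$Q_n(\vec w)+\mu\Omega(\vec f_{\mathcal Z})\le\mu\Omega(\vec F)+2P_n(r[\vec w])+2W\|\vec w\|_h .$$
The second term on the right is at most $4P_nr^2+\frac14Q_n(\vec w)$. By (9), the third is at most $8W^2+\frac14Q_n(\vec w)+3Wh^m\|\vec w\|_K$. ∎

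### 3.4 Approximation error estimation

Let $\|f_\rho\|_{C^\beta}\le1$. Mollifying in charts, with a kernel whose moments of orders $1,\dots,\beta$ vanish, gives smooth functions $f_b$ for $0<b\le1$ such that
$$\|f_\rho-f_b\|_{C^a}\le Cb^{\beta-a}\quad(a\le\beta),\qquad\|f_b\|_{C^a}\le Cb^{\beta-a}\quad(a\ge\beta).$$
The lift $\Lambda_k$ costs $k$ derivatives, so we apply it only to a coarser approximation of $f_\rho$.

**Proposition 2.** *Let $X$ be $k$-free and $k+1\le\beta\le m$. Put $b=h^{(m+1-\beta)/(m+k-\beta)}$ and $\vec F=\Lambda_kf_b+\nabla(f_h-f_b)$. Then*
$$\Omega(\vec F)\le Ch^{\beta-1-m},\qquad\|J_1\vec F-\nabla f_\rho\|_2\le Ch^{\beta-1},\qquad (Pr^2)^{1/2}\le C\big(s^k+sb^{\beta-2}+h^{\beta-1}\big).$$

*Proof.* The first bound follows from (2), since $b\ge h$ and $b^{\beta-k-m}=h^{\beta-1-m}$. The second follows from $J_1\vec F=\nabla f_h$. For the third, write $f_\rho=f_b+(f_h-f_b)+(f_\rho-f_h)$. The three parts contribute at most $C|u-x|^{k+1}$, $Cb^{\beta-2}|u-x|^2$ and $Ch^{\beta-1}|u-x|$ to $|r|$. ∎

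### 3.5 Convergence rate

**Proof of Theorem 1.** Take $h=\mu^{1/2m}$ and $L=k+1$. The hypotheses give $V\ll\sqrt\mu$, and hence $\zeta\to0$. For any $k$-lift $\vec F$ we have $Pr^2=O(s^{2k})=o(\mu)$. So (10) reads
$$\tfrac12Q_n(\vec w)+\mu\Omega(\vec f_{\mathcal Z})\le\mu\Omega(\vec F)+o_P(\mu)\big(1+\Omega(\vec f_{\mathcal Z})\big).$$
It follows that
$$\Omega(\vec f_{\mathcal Z})\le\Omega(\vec F)+o_P(1),\tag{11}$$
and, by (9), that $\|\vec w\|_h^2=O_P(\mu)$. Lemma 1(i) gives the stated rates, all of which tend to zero.

Now take $\vec F\in\mathcal M_k$. Consider any sequence with $\limsup\Omega(\vec g_n)\le\Omega(\vec F)$ and $J_{\le k}\vec g_n\to D_{\le k}f_\rho$ in $L^2$. Each of its weak limit points is a $k$-lift, and lies in $\mathcal M_k$ by lower semicontinuity. Along the corresponding subsequence the norm of every component converges, so the convergence is strong. Thus the distance from $\vec g_n$ to $\mathcal M_k$ tends to zero, and the theorem follows. ∎

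The proof of (11) also allows $\sigma$ to grow with $n$, provided $(1+\sigma)V\ll\sqrt\mu$.

**Proof of Theorem 2.** If $k\ge\beta-1$, the first term in the definition of $\gamma$ is the smaller. We may therefore assume $k\le\beta-1$. Define $h$, $s$ and $\mu$ by
$$h^{\beta-1}=n^{-\gamma},\qquad n^2s^{d+2}h^{d+2\beta-2}=1,\qquad\mu=Ah^{m+\beta-1},$$
where $A$ is a constant. The two upper bounds on $\gamma$ say that $nh^{d+2\beta}\ge1$ and $s^k\le h^{\beta-1}$. The first of these gives $s\le h^{1+2\beta/(d+2)}$. Consequently,
$$V^2\le2h^{2\beta-2},\qquad\zeta^2\le2h^{2\beta-d}\to0,\qquad sb^{\beta-2}\le h^{\beta-1}.$$
The last inequality holds because $(\beta-2)(k-1)/(m+k-\beta)\le2\beta/(d+2)$.

Choose $A$ so that $3Wh^m\le\mu/2$ with confidence $1-\eta/3$. Apply (10) to the field of Proposition 2, and bound $P_nr^2$ by Markov's inequality. With confidence $1-\eta$,
$$Q_n(\vec w)+\mu\Omega(\vec f_{\mathcal Z})\le Ch^{2\beta-2}.$$
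Then (9) gives $\|\vec w\|_h\le Ch^{\beta-1}$. Lemma 1(i) and Proposition 2 finish the proof. ∎

**Remark 2.** This tuning has $n^{-2/(d+2)}\le s\le h$ and $\lambda\ge n^{-3-m/(2\beta-2)}$ for large $n$. For any $\kappa$, it is $\kappa$-admissible once $\beta$ and $m$ are large. The bandwidth may be smaller than the typical distance between neighbors, as in variance estimation from close pairs [13].

## 4. Analysis of the selected variables

### 4.1 The rank of a lift

**Proof of Theorem 3.** The $N_k\times p$ matrices of deficient rank have codimension $p-N_k+1>d$. By Thom's transversality theorem, the $k$-jet of a generic map avoids them [6]. So $k$-free embeddings are open and dense.

Let $\mathcal G$ be the Grassmannian of subspaces of $\mathbb R^p$ of dimension $N_k-1$. For $B\in\mathcal G$ with an orthonormal basis $(b_i)$, put
$$\mathcal D(x,B)=\big|\det\big(D_{\le k}f_\rho,\ J_{\le k}b_1,\ \dots,\ J_{\le k}b_{N_k-1}\big)(x)\big| .$$
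Whether this vanishes depends only on $k$-jets modulo constants, and not on the metric. We claim that, for an open dense set of embeddings, $\mathcal D(\cdot,B)\not\equiv0$ for every $B$. Openness follows from the compactness of $\mathcal G$.

For density, first perturb the embedding so that $x^1$ is not constant. Choose $T>\dim\mathcal G$ points where $\nabla x^1\ne0$ and $\varphi''(x^1)\ne0$. At each of them, the jets of $x^1$ and $\varphi(x^1)$ are linearly independent.

For fixed $B$, the determinant at such a point is a polynomial in the jets of $x^2,\dots,x^p$ there. This polynomial is not zero. Indeed, only the image of the first basis vector $e_1$ of $\mathbb R^p$ is prescribed. Whether or not $e_1\in B$, we can map $B$ onto a complement of the line spanned by $D_{\le k}f_\rho$.

The jets for which all $T$ determinants vanish thus form an algebraic set of codimension at least $T$. The union of these sets over $B\in\mathcal G$ is semialgebraic of positive codimension. A small perturbation of $x^2,\dots,x^p$ avoids it, which proves the claim.

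By compactness, $\min_B\|\mathcal D(\cdot,B)\|_2>0$. For $a\in B$, a column operation gives $\mathcal D(x,B)\le C|D_{\le k}f_\rho(x)-J_{\le k}(x)a|$. Hence there is $c_0>0$ such that
$$\|J_{\le k}\vec g-D_{\le k}f_\rho\|_2\ge c_0$$
for every field $\vec g$ with values in some $B\in\mathcal G$.

Given $\vec f$, let $\vec g$ be its projection onto the leading $N_k-1$ eigenvectors of $\Xi(\vec f)$. If $\chi$ is the $N_k$-th eigenvalue, then $\|\vec f-\vec g\|_K^2\le p\chi$. Therefore
$$c_0\le\|J_{\le k}\vec f-D_{\le k}f_\rho\|_2+C\sqrt\chi ,$$
which proves the theorem. ∎

### 4.2 Accuracy bounds the bandwidth from below

We turn to Theorem 4, and may assume $\gamma<1/2$. Fix $\gamma'\in(\gamma_k,\gamma)$, and choose $\kappa$ with
$$3\kappa(d+2)<\min\{1-2\gamma',\ \gamma'-\gamma_k,\ 1/(d+2)\}.$$
Put $h=n^{-3\kappa}$, $\ell=\log n$ and $\phi_\xi=\cos(\xi x^1)$. For fixed $\xi$ and $\theta\to0$, the accuracy hypothesis applies to $f_\rho=\theta\phi_\xi$.

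Admissibility gives $\zeta\to0$ and provides an integer $L$ with $s^{L-1}\le h^m$. Comparing with $\vec f=0$ in (1) gives $\lambda\Omega(\vec f_{\mathcal Z})=O_P(1)$. Since $\kappa m\ge1$,
$$h^m\|\vec f_{\mathcal Z}\|_K=O_P(n^{-2}).\tag{12}$$

**Lemma 3.** *For large $n$, we have $n^2s^{d+2}\ge n^{2\gamma'}$.*

*Proof.* Suppose this fails along a subsequence. We construct a perturbation of the outputs that is hidden by the noise, but that SGL treats as a signal.

Let $\phi=\phi_1$ and $\theta=\ell n^{-\gamma}$. Let $\omega'$ be the Gaussian weight with bandwidth $s\ell$, and put
$$\psi=-\tfrac12\omega'\,\delta\phi,\qquad z_i=\sum_{l\ne i}\psi(x_i,x_l).$$
By (3), $|\int\psi(x,u)\,d\rho_X(u)|\le C(s\ell)^{d+2}$. Hence
$$\mathbb E|z|^2\le\ell^C\big(n^2s^{d+2}+n^3s^{2d+4}\big)\le2\ell^Cn^{2\gamma'},$$
and $\theta\,\mathbb E|z|\to0$. Since the noise is Gaussian, the samples with outputs $\theta z+\epsilon$ and with outputs $\epsilon$ have total variation distance $o(1)$.

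By (7),
$$P_n(\delta z\,e)=P_n(\omega'\delta\phi\,e)+U,\qquad U=\frac1{n(n-1)s^{d+2}}\sum_{\text{distinct }i,j,l}H(x_i,x_j)\psi(x_i,x_l).$$
We apply (6) and (8) to $U$. Up to a factor $\ell^Ch^{-d-2}$, the conditional second moments for $|I|=3,2,1,0$ are at most $s^{2d+4}$, $s^{3d+4}$, $s^{4d+4}$ and $s^{4d+8}$. Since $d\ge3$,
$$\mathbb E\|U\|_h^2\le\ell^Ch^{-d-2}\big(n^{-1}+s^d+ns^{2d}+(ns^{d+2})^2\big)\le4\ell^Ch^{-d-2}n^{2\gamma'-1}\to0 .$$
Also $1-\omega'\le|u-x|^2/(s\ell)^2$, so $P((1-\omega')\delta\phi)^2=O(\ell^{-4})$. By the Cauchy–Schwarz inequality and Lemma 2,
$$\sup_{\|\vec g\|_h\le1}\big|P_n((\delta\phi-\delta z)[\vec g])\big|=o_P(1).$$

Let $\vec f_1$ and $\vec f_2$ be the estimates for the outputs $\theta\phi(x_i)+\epsilon_i$ and $\theta z_i+\epsilon_i$, and put $\vec w=\vec f_1-\vec f_2$. The two optimality conditions and the convexity of $\Omega$ give
$$Q_n(\vec w)\le\theta P_n((\delta\phi-\delta z)[\vec w])=o_P(\theta)\|\vec w\|_h .$$
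By (9) and (12), $\|\vec w\|_h=o_P(\theta)$, and so $\|J_1\vec w\|_2=o_P(\theta)$.

Accuracy at $f_\rho=\theta\phi$ gives $\|J_1\vec f_1-\theta\nabla\phi\|_2=o_P(\theta)$. Accuracy at $f_\rho=0$, with the total variation bound, gives $\|J_1\vec f_2\|_2=o_P(\theta)$. These three estimates contradict $\nabla\phi\not\equiv0$. ∎

Since $\gamma_k=2k/(2k+d+2)$, Lemma 3 and the choice of $\kappa$ give, for some $c>0$,
$$s^k\ge n^{-\gamma_k},\qquad V+\zeta+n^{-\gamma}=O(n^{-c}s^k).\tag{13}$$

### 4.3 Accuracy bounds the penalty from above

For even $j$ with $0\le j\le k$, put
$$\theta_j=(s/\ell)^{k-j}\ell^{-2},\qquad \mu_j=\ell\,\theta_js^{2j}.$$
Then $\mu_{j-2}=\theta_js^{2j-2}/\ell$ and $\mu_k=s^{2k}/\ell$. Dividing the outputs by $\theta_j$ divides both $\mu$ and the estimate by $\theta_j$. A weak signal therefore sees an earlier step. The next lemma shows that the bias on that step is too large.

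**Lemma 4.** *Let $j$ be even with $2\le j\le k$. Along no subsequence can $\mu<\mu_{j-2}$ hold together with either of the following:*

*(A) $X$ is $j$-free and $\mu\ge\mu_j$.*

*(B) $J_{\le j}$ is injective at some point.*

*Proof.* Suppose otherwise. Take $f_\rho=\theta_j\phi_\xi$ with $\xi\ge1$ fixed, and put $\vec f=\vec f_{\mathcal Z}/\theta_j$. This is the SGL estimate for the regression function $\phi_\xi$, the noise level $\sigma'=\sigma/\theta_j$ and the penalty $\mu'=\mu/\theta_j\ll s^{2j-2}$.

Write $R_l=D^l\phi_\xi-J_l\vec f$. By (12), (13) and accuracy,
$$\sigma'V\ll s^j,\qquad h^m\|\vec f\|_K=o_P(s^j),\qquad\|R_1\|_2=o_P(s^j).\tag{14}$$
Below, the constants $C$ do not depend on $\xi$, while the $O_P$ and $o_P$ terms may.

*Step 1: a priori bounds.* Apply Proposition 1 with $\vec F=\Lambda_{j-1}\phi_\xi$, for which $|r|\le C\xi^j|u-x|^j$. By Markov's inequality, there is an event of probability at least $1/2$ on which $\|\vec f-\vec F\|_h\le C\xi^js^{j-1}$. We work on this event. Lemma 1(i) gives
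$$s^{l-1}\|R_l\|_2\le C\xi^js^{j-1},\qquad l\le j.\tag{15}$$

In case (B), choose an open set $\mathcal U$ on which $J_{\le j}$ is uniformly injective. Then (15) gives $\|\vec f\|_{L^2(\mathcal U)}\le C\xi^j$. The function $x^1$ is not constant on $\mathcal U$, since otherwise $J_{\le j}e_1=0$ there.

In case (A), put $\mathcal U=X$. We have $s^{2j}\ll\mu'\ll s^{2j-2}$ and $\mu'^{1/2m}\ge n^{-1/2m}\ge h$. By (14), the bound (11) applies to the rescaled problem. With (2), it gives $\|\vec f\|_K\le C\xi^{m+j}+o_P(1)$.

In both cases, fix a smooth $\chi\ge0$, not identically zero, supported in $\mathcal U\cap\{\nabla x^1\ne0\}$. Put $\tau=\chi\sin(\xi x^1)\nabla x^1$.

*Step 2: a test field.* On $T_xX$ define the odd polynomial of degree $j-1$
$$G(t)=-(2\pi)^{-d/2}\,e^{|t|^2/2}\ \partial_{\tau(x)}\sum_{i<j/2}\frac{(-\Delta/2)^i}{i!}\,e^{-|t|^2/2}.$$
The standard Gaussian mean of a polynomial $q$ is $(e^{\Delta/2}q)(0)$. Integrating by parts, we find that for $q$ of degree at most $j+1$,
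$$\int Gq\,e^{-|t|^2/2}dt=\tau\cdot\big(\nabla q(0)+c_j\mathcal Tq\big),\qquad\mathcal Tq=\nabla\Delta^{j/2}q(0),\quad c_j=-\frac{(-1/2)^{j/2}}{(j/2)!}.\tag{16}$$

Let $\vec g=J^+_{\le j-1}\big(sG(\cdot/s)\big)$. Then $\Omega(\vec g)=O(s^{2-j})$, and $\|\vec g\|_h=O(1)$ by Lemma 1(i). Taylor's formula gives
$$s^{-1}[\vec g](x,\exp_x st)=G(t)+O(s|\tau(x)|\,|t|^j).\tag{17}$$

Put $R=\delta\phi_\xi-[\vec f]=r-[\vec f-\vec F]$. The optimality of $\vec f$ implies
$$\big|P_n((\delta\epsilon/\theta_j+R)[\vec g])\big|\le\tfrac12\mu'\Omega(\vec g)=o(s^j).$$
By Lemma 2, removing the noise costs $O_P(\sigma'V)$, and replacing $P_n$ by $P$ costs $O_P(s^{j-1}\zeta)$. Thus $P(R[\vec g])=o_P(s^j)$.

*Step 3: the bias.* Expand
$$s^{-1}R=\sum_{l\le j+1}s^{l-1}R_l(t)+\text{remainder}.$$
Since $\vec f$ is bounded in $L^2(\mathcal U)$, the remainder contributes $O_P(s^{j+1})$ to $P(R[\vec g])$. The errors in (3) and (17) each carry a factor $s$. By (15), they contribute at most $C\xi^js^j+O_P(s^{j+1})$. Hence (16) yields
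$$\Big|\int\nu\,\tau\cdot\big(R_1+c_js^j\,\mathcal TR_{j+1}\big)\,d\rho_X\Big|\le C\xi^js^j+o_P(s^j).$$
By (14), we conclude that
$$\Big|\int\nu\,\tau\cdot\mathcal TD^{j+1}\phi_\xi\,d\rho_X\Big|\le C\xi^j+\Big|\int\nu\,\tau\cdot\mathcal TJ_{j+1}\vec f\,d\rho_X\Big|+o_P(1).\tag{18}$$

The last integral equals $\int\sin(\xi x^1)\,\vec a\cdot\vec f\,d\rho_X$, where $\vec a$ is smooth, independent of $\xi$, and supported in $\operatorname{supp}\chi$. In case (B) it is at most $C\xi^j$ in absolute value. In case (A), $m$ integrations by parts along $\nabla x^1$ bound it by $C\xi^{-m}\|\vec f\|_K\le C\xi^j+o_P(1)$.

On the other hand,
$$\mathcal TD^{j+1}\phi_\xi=\pm\,\xi^{j+1}\sin(\xi x^1)\,|\nabla x^1|^j\,\nabla x^1+O(\xi^j).$$
By the Riemann–Lebesgue lemma, the left side of (18) is at least $c\,\xi^{j+1}$ for large $\xi$. Fixing $\xi$ large enough and letting $n\to\infty$ gives a contradiction. ∎

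**Proof of Theorem 4.** We first show that $\mu<\mu_0=\ell\theta_0$ for large $n$. Otherwise take $f_\rho=\theta_0\phi_1$, and use (10) at scale $h=1$ with $\vec F=0$. By (13),
$$\mu\Omega(\vec f_{\mathcal Z})\le O_P(\theta_0^2)+o_P(\theta_0)\,\Omega(\vec f_{\mathcal Z}).$$
So $\Omega(\vec f_{\mathcal Z})=o_P(\theta_0)$ along a subsequence. The gradient error is then of order $\theta_0\gg n^{-\gamma}$, which contradicts accuracy.

Applying Lemma 4(A) for $j=2,4,\dots,k-2$ in turn gives $\mu<\mu_{k-2}$ for large $n$. Lemma 4(B) with $j=k$ now proves (a).

If $X$ is $(k+1)$-free, Lemma 4(A) with $j=k$ gives $\mu<s^{2k}/\ell$. For smooth $f_\rho$, apply Proposition 1 with $\vec F=\Lambda_{k+1}f_\rho$. By (12) and (13),
$$\|\vec w\|_h^2=O_P\big(\mu+s^{2k+2}+V^2+n^{-2}\big)=o_P(s^{2k}).$$
Lemma 1(i) gives $\|J_l\vec w\|_2=o_P(1)$ for $l\le k+1$. With Theorem 3, this proves (b). ∎

## 5. Examples

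Statements about the best exponent refer to admissible tunings and sufficiently smooth kernels, as in Theorem 4.

### 5.1 The first step can be correct

Let $d\ge2$, and take an embedding from Theorem 3 with $x^1$ a Morse function. Multiply $x^2,\dots,x^p$ by $\varepsilon>0$. This preserves freeness and the determinant condition in the proof. Use the norm $\|g\|_K^2=\int g\,(1-\Delta)^mg$ of a fixed reference metric, and put $a=\varphi'(x^1)$.

Every $1$-lift satisfies
$$|a-F^1|\le C\varepsilon\,|\nabla x^1|^{-1}\sum_{j\ge2}\|F^j\|_K .$$
Since $|\nabla x^1|^{-1}$ is integrable and $(1-\Delta)^ma$ is bounded,
$$\|F^1\|_K\ge\frac{\langle F^1,a\rangle_K}{\|a\|_K}\ge\|a\|_K-C'\varepsilon\sum_{j\ge2}\|F^j\|_K .$$
For $C'\varepsilon<1$, it follows that $\mathcal M_1=\{(a,0,\dots,0)\}$. On the first step, $\Xi$ converges to the correct matrix of rank one. On the $k$-th step, for the same model, it has $N_k$ eigenvalues bounded away from zero.

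### 5.2 The rate depends on the embedding

A compact hypersurface has a point where the second fundamental form is non-zero, and $J_{\le2}$ is injective there. For $d\ge3$, Theorem 4(a) shows that SGL cannot exceed the exponent $4/(d+6)$. A generic embedding of the same manifold with $p\ge N_{\lceil d/2\rceil+1}+d$ gives exponents arbitrarily close to $1/2$.

The intermediate exponents also occur exactly. Let $k$ be even with $2\le k<(d+2)/2$. Embed $\mathbb{RP}^d$ in $\mathbb R^{N_k}$ by a basis, modulo constants, of the forms of degree $k$ on the unit sphere. In an affine chart these forms are $q(t)/(1+|t|^2)^{k/2}$, where $q$ is an arbitrary polynomial of degree at most $k$. So $J_{\le k}$ is bijective everywhere. By Theorems 2 and 4(a), the supremum of the attainable exponents is exactly $\gamma_k$.

### 5.3 A manifold of dimension ten

For $d=10$, generic embeddings and a response depending on one variable, the theorems give the following counts. The last column assumes $p\ge8017$.

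| Exponent | Ambient dimension sufficient to approach it | Selected variables necessary to exceed it |
|---|---|---|
| $1/4$ | 75 | 285 |
| $2/5$ | 1010 | 3002 |
| $1/2$ | 8017 | not attainable |

## 6. Discussion

The normal part of a learned gradient stores the higher Taylor coefficients of the regression function. This lets a first order method reach minimax rates on a curved manifold, and it makes the same method report many variables on which the response does not depend. Tuning SGL for the accuracy of its gradient and tuning it for variable selection are therefore different tasks.

Our results concern fixed $p$ and Sobolev kernels. Theorem 4 is a statement about SGL and not about all estimators. It covers deterministic admissible tunings, and leaves open data-driven tunings and penalties small enough to interpolate the data. It would also be useful to know whether $N_k$ can be replaced by a smaller count, determined by the variables that matter, when the weights are recomputed from the selected variables as proposed in [18].
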